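# An optimal hybrid method for strongly monotone equations with a randomly rotated linear part and application to signal processing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a derivative-free method can solve $0\in At-b+\Phi(t)$ in $\mathbb R^n$. Here $\Phi$ is a known maximal monotone operator, and $(A,b)$ is a uniformly random rotation of a strongly monotone, possibly nonsymmetric, linear system. Under boundedness, convergence and nondegeneracy assumptions, we find the least mean squared error attainable with $k$ rounds of $o(n)$ products with $A$, for every fixed $k$ as $n\to\infty$. It is given by a scalar renewal equation and attained by a hybrid of Krylov steps and smoothed resolvent steps. With one product per round, $O(k\log k)$ products suffice for this error. For symmetric matrices with $b=0$ and infinite limiting spectrum, we characterize when $k$ products suffice for every $k$. We apply the results to complementarity equations and strongly convex $\ell_1$ problems.

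**KEYWORDS:** average-case complexity, conjugate gradient method, derivative-free method, message passing, monotone operator

**MSC CLASSIFICATION:** 47H05; 65K15; 65F10; 90C33; 90C60

## 1 | INTRODUCTION

Let $C\subset\mathbb R^n$ be closed and convex, and let $G$ be monotone. Many methods for
$$G(t)=0,\qquad t\in C,\tag{1}$$
combine a conjugate gradient (CG) direction with the projection step of Solodov and Svaiter [1]. For instance, Kumam et al. [2] mix the Hestenes–Stiefel and Dai–Yuan parameters, prove global convergence, and compare evaluation counts numerically. Following Xiao and Zhu [3], they also recover sparse signals through a complementarity equation. Behind such comparisons lies a question that experiments cannot settle: how much of the spectrum-dependent speed of linear CG survives a nonlinearity, and which method keeps the most?

Several test problems in [2], and its application, consist of a linear map and a simple nonlinear operator. We answer the question for problems of this kind in random position:
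$$0\in At-b+\Phi(t),\qquad A=O^TMO,\quad b=O^Tb_0.\tag{2}$$
The strongly monotone matrix $M$, the vector $b_0$ and the maximal monotone operator $\Phi$ are deterministic, and $O$ is a Haar orthogonal matrix. The matrix $M$ need not be normal. The operator $\Phi$ need not be separable or a subdifferential, and it may include the normal cone of $C$.

For linear systems, lower bounds against all adaptive methods are proved in [4–7], and average-case optimal polynomial iterations are constructed in [8, 9]. For statistical estimation, message passing is optimal within classes of Lipschitz iterations. This is known for Gaussian matrices [10], and for spiked rotationally invariant matrices when a function of the matrix counts as one step [11]. For rotationally invariant regression, orthogonal and vector message passing [12–14] identify the limiting behavior of convex estimators [15], and long-memory variants [16, 17] avoid linear solves. To our knowledge, the least error after a given number of rounds of matrix products has not been determined for nonlinear problems with a general spectrum.

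Under assumptions $N_1$–$N_3$ below, and as $n\to\infty$ with $k$ fixed, we prove the following.

- Algorithm 1 has an explicit error $\mathcal E_k$ after $k$ rounds (Theorem 1).
- No method does better, even with unlimited computation and $o(n)$ products per round (Theorem 2).
- With one product per round, $k(3+\log_2k)$ products reach the same error (Theorem 3).
- For nonlinear problems with $M$ symmetric, $b_0=0$ and infinite limiting spectrum, one product per round is optimal for all $k$ exactly when the Jacobi coefficients of the spectrum are constant after the first two (Theorem 4). This is a nonlinear counterpart of the Faber–Manteuffel theorem [18].

Three ingredients are borrowed. The trace-free and divergence-free splitting and its scalar equations come from [12–15]. The conditioning technique is due to Bolthausen [19], in the Haar form used in [13]. Iterates with martingale increments were used by Montanari [20].

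Section 2 presents the algorithm, and Section 3 proves its convergence and optimality. Section 4 treats one product per round, Section 5 gives applications, and Section 6 concludes.

## 2 | ALGORITHM

We use the inner product $\langle x,y\rangle=x^Ty/n$. Thus $\|t-t^*\|^2$ is the mean squared error relative to the solution $t^*$ of (2). The orthogonal projection onto $Y$ is $P_Y$, and $Z$ is a standard Gaussian vector. A *Gaussian pair* $(W,W')$ has independent, identically distributed, centered normal coordinate pairs. For $\alpha>0$, the resolvent $J_\alpha=(\alpha I+\Phi)^{-1}$ satisfies
$$\alpha\|J_\alpha w-J_\alpha w'\|^2\le\langle J_\alpha w-J_\alpha w',w-w'\rangle.\tag{3}$$

**Definition 1.** A *$k$-round method* is a measurable, possibly randomized procedure that knows $M,b_0,\Phi$ and $b$. In each of $k$ rounds it chooses at most $d_n=o(n)$ vectors and receives their products with $A$. It then outputs a vector. It is *sequential* if $d_n=1$.

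An evaluation of the operator in (2) costs one product. Hence line searches, projections and all choices of CG parameter are covered.

We make the following assumptions.

**$N_1$** There are constants $0<\mu\le L$ such that $\langle Mx,x\rangle\ge\mu\|x\|^2$ for all $x$, and $\|M\|_{\rm op},\|b_0\|,\|J_1(0)\|\le L$.

**$N_2$** For real polynomials $p,q$, the limits
$$\langle p,q\rangle_M=\lim_n\tfrac1n\operatorname{tr}\big(p(M)^Tq(M)\big),\qquad \langle p,q\rangle_b=\lim_n\langle p(M)b_0,q(M)b_0\rangle$$
exist. So do the limits of $\mathbb E\langle J_\alpha W,J_\alpha W'\rangle$ and $\mathbb E\langle J_\alpha W,W'\rangle$, for each $\alpha>0$ and each covariance of the Gaussian pair.

**$N_3$** The problem is nondegenerate in the following sense.

1. If $\|p\|_M=0$, then $p(M)=0$ for large $n$. If $\|p\|_b=0$, then $p(M)b_0=0$ for large $n$.
2. No polynomial of degree one has $\|p\|_M=0$.
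3. $\lim(\|b_0\|+\|J_1(0)\|)>0$, and $\lim\mathbb E\langle J_\alpha(\sigma Z),Z\rangle>0$ for all $\alpha,\sigma>0$.

*Remark 1.* By (3) and the inequality $\|J_\alpha w-J_{\alpha'}w\|\le|\alpha-\alpha'|\,\|J_{\alpha'}w\|/\alpha$, the expectations in $N_2$ are locally bounded and equicontinuous in their parameters. So $N_2$ always holds along a subsequence, and the convergence is locally uniform. Part 1 of $N_3$ is automatic for positive definite forms. Parts 2 and 3 exclude trivial problems.

For $\gamma\ge0$, a Neumann series approximates $(M+\gamma I)^{-1}$ by polynomials, geometrically and uniformly in $n$. Both forms therefore extend to the function $(\lambda+\gamma)^{-1}$. Put
$$\chi=\langle(\lambda+\gamma)^{-1},1\rangle_M,\quad \alpha=\frac1\chi-\gamma,\quad H(\lambda)=\frac{\alpha+\gamma}{\lambda+\gamma},\quad F=H-1,$$
and let $J=J_\alpha$ and $f=J/\chi-I$. Note that $\langle F,1\rangle_M=0$.

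If $t=J(w)$, then $s=w-\alpha t\in\Phi(t)$ and $f(w)=\gamma t-s$. Consequently,
$$w-F(A)f(w)-H(A)b=H(A)(At-b+s).\tag{4}$$
Thus (2) is equivalent to $w=F(A)f(w)+H(A)b$. We choose $\gamma\ge0$ and $\sigma>0$ so that
$$\lim\mathbb E\langle f(\sigma Z),Z\rangle=0,\qquad \sigma^2=\|H\|_b^2+\|F\|_M^2\lim\mathbb E\|f(\sigma Z)\|^2.\tag{5}$$
Lemma 1 shows that this is possible.

Let $p_0=1,p_1,\dots$ be the orthonormal polynomials of $\langle\cdot,\cdot\rangle_M$, continued by zero if there are only finitely many. Set $c_i=\langle F,p_i\rangle_M$, so that $c_0=0$ and $\sum c_i^2=\|F\|_M^2$. Let $H_k$ be a best approximation of $H$ in $\|\cdot\|_b$ by a polynomial of degree at most $k$.

For $h\in\{f,J\}$ and $0\le q\le\sigma^2$, define
$$h_q(w)=\mathbb E\,h\big(w+\sqrt{\sigma^2-q}\,Z\big),\qquad \Psi_h(q)=\lim\mathbb E\|h_q(\sqrt q\,Z)\|^2,$$
and write $\Psi=\Psi_f$. The optimal error is determined by
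$$\boxed{\ q_k=\|H_k\|_b^2+\sum_{i=1}^kc_i^2\,\Psi(q_{k-i}),\qquad \mathcal E_k=\chi^2\big[\sigma^2-q_k+\Psi(\sigma^2)-\Psi(q_k)\big].\ }\tag{6}$$

**Algorithm 1**

**Step 0.** Choose a solution of (5) and set $k:=0$.

**Step 1.** If $k\ge1$, compute $A^kb$ and $A^iu^{(k-i)}$, $1\le i\le k$, in one round. Each is the product of $A$ with a stored vector.

**Step 2.** Compute
$$w^{(k)}:=H_k(A)b+\sum_{i=1}^kc_i\,p_i(A)\,u^{(k-i)}.\tag{7}$$

**Step 3.** Compute $u^{(k)}:=f_{q_k}(w^{(k)})$ and $t^{(k)}:=\chi(w^{(k)}+u^{(k)})=J_{q_k}(w^{(k)})$.

**Step 4.** Set $k:=k+1$ and return to Step 1.

*Remark 2.* The coefficients depend on the limits in $N_2$ but not on $O$. Step 3 requires no product with $A$.

## 3 | CONVERGENCE ANALYSIS

Assumptions $N_1$–$N_3$ hold from now on. The first two lemmas show that Algorithm 1 is well defined.

**Lemma 1.** *System (5) has a solution. Moreover, $\|F\|_M^2\,\gamma/\alpha\le1-\mu^2/L^2$ for every $\gamma\ge0$.*

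*Proof.* Let $R=(\lambda+\gamma)^{-1}$. Applying $N_1$ to the columns of $R(M)$ gives
$$\frac{\gamma+\mu}{(\gamma+L)^2}\le(\gamma+\mu)\|R\|_M^2\le\chi\le\frac1{\gamma+\mu}.$$
Hence $\mu\le\alpha\le L^2/\mu$ and
$$\|F\|_M^2=\frac{\|R\|_M^2}{\chi^2}-1\le\frac{\alpha-\mu}{\gamma+\mu},$$
which proves the second claim. The matrix $H(M)$ and its inverse are bounded uniformly in $\gamma$. Since $F/\chi=(\alpha-\lambda)H$, part 2 of $N_3$ shows that $\|F\|_M/\chi$ lies between two positive constants.

For arbitrary $\gamma\ge0$ and $\sigma>0$, put $j_\alpha=\lim\|J(0)\|$ and
$$\bar\chi=\sigma^{-1}\lim\mathbb E\langle J(\sigma Z),Z\rangle\in(0,1/\alpha],\qquad D^2=\lim\mathbb E\|J(\sigma Z)-\bar\chi\sigma Z\|^2.$$
Inequality (3) with $w'=0$ gives $|D-j_\alpha|\le\sigma(\bar\chi/\alpha-\bar\chi^2)^{1/2}$. Define the continuous functions
$$D_*=\min\{D,\ j_\alpha+\sigma\chi\sqrt{\gamma/\alpha}\},\qquad S=\big(\|H\|_b^2+\|F\|_M^2D_*^2/\chi^2\big)^{1/2}.$$
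Since $\chi/\alpha-\chi^2=\chi^2\gamma/\alpha$, we have $D_*=D$ whenever $\bar\chi=\chi$.

Uniformly in $\gamma$, we have $S\le\text{const}+\sigma\sqrt{1-\mu^2/L^2}$. By part 3 of $N_3$ and Remark 1, $S$ is also bounded away from zero for small $\sigma$. So there are $0<\sigma_0<\sigma_1$ with $S>\sigma$ at $\sigma_0$ and $S<\sigma$ at $\sigma_1$, for all $\gamma$.

For $\sigma\in[\sigma_0,\sigma_1]$, compactness bounds $\bar\chi$ away from zero. Thus $\chi<\bar\chi$ for large $\gamma$, whereas $\chi=1/\alpha\ge\bar\chi$ at $\gamma=0$. The Poincaré–Miranda theorem gives a point with $\bar\chi=\chi$ and $S=\sigma$. These equations are (5). □

**Lemma 2.** *The function $\Psi$ is a power series with nonnegative coefficients, and $\Psi_J(q)=\chi^2(q+\Psi(q))$. The left derivative $\theta=\Psi'(\sigma^2)$ satisfies $\theta\|F\|_M^2<1$. The sequence $q_k$ is nondecreasing and tends to $\sigma^2$.*

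*Proof.* Before the limit is taken, $\Psi(q)$ equals $\mathbb E\langle f(W),f(W')\rangle$ for a Gaussian pair with variances $\sigma^2$ and covariance $q$. By Hermite expansion, this is a power series with nonnegative coefficients. Its derivative at $\sigma^2$ is $n^{-1}\mathbb E\operatorname{tr}(\nabla f^T\nabla f)(\sigma Z)$.

By (3), $\alpha\operatorname{tr}(\nabla J^T\nabla J)\le\operatorname{tr}\nabla J$ almost everywhere. Gaussian integration by parts and (5) give $n^{-1}\mathbb E\operatorname{tr}\nabla J(\sigma Z)\to\chi$. The derivative is therefore at most $1/(\alpha\chi)-1+o(1)=\gamma/\alpha+o(1)$. The power series property and this Lipschitz bound pass to the limit, and Lemma 1 gives $\theta\|F\|_M^2<1$. The formula for $\Psi_J$ follows from $J=\chi(f+I)$, because the cross term vanishes by (5).

Induction in (6) gives $q_k\le q_{k+1}\le\sigma^2$. The limit is a fixed point of the contraction $q\mapsto\|H\|_b^2+\|F\|_M^2\Psi(q)$, so it equals $\sigma^2$. □

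*Remark 3.* For $b_0=0$, (6) says that $q_k/\sigma^2$ is the probability that a subcritical Bellman–Harris branching process [21] is extinct by time $k$. The matrix supplies the lifetime law $c_i^2/\|F\|_M^2$. The nonlinearity supplies the offspring generating function $\Psi(\sigma^2z)/\Psi(\sigma^2)$.

We next describe what a method learns about $O$. Suppose that $O$ is known on a subspace $V$, initially $\{0\}$. A *move* chooses a subspace $Y$, using the revealed information and independent randomness.

- A *forward move* reveals $O$ on $Y$ and replaces $V$ by $V+Y$.
- A *backward move* reveals $O^T$ on $Y$ and replaces $V$ by $V+O^TY$.

The *new directions* of a move form the orthogonal complement of the old $V$ in the new $V$. Let $\mathcal R$ and $\mathcal G$ be the spans of the new directions of all forward moves and of all backward moves, respectively. Then $V=\mathcal R\oplus\mathcal G$ orthogonally.

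A backward move on $b_0$ reveals $b$. A round with queries $v$ is a forward move on their span, followed by a backward move on the span of the vectors $MOv$.

Below, $o(1)$ denotes convergence to zero in probability.

**Lemma 3.** *After a fixed number of moves of dimension $o(n)$, the following hold uniformly over vectors of bounded norm.*

*(a) If each of $p,q$ is a fixed polynomial, $F$ or $H$, then for $r,r'\in\mathcal R$,*
$$\langle p(A)r,q(A)r'\rangle=\langle p,q\rangle_M\langle r,r'\rangle+o(1),\qquad\langle p(A)r,q(A)b\rangle=o(1).$$

*(b) Let $h,h'$ be deterministic maps whose Lipschitz constants and norms at $0$ are bounded in $n$. For $w,w'\in\mathcal G$,*
$$\langle h(w),h'(w')\rangle=\mathbb E\langle h(W),h'(W')\rangle+o(1),$$
*where the covariance of the Gaussian pair is the Gram matrix of $w,w'$.*

*(c) Let $\mathcal G'$ be the value of $\mathcal G$ after a given move, and let $Y$ be a subspace of dimension $o(n)$ determined at that time. For $h\in\{f,J\}$ and $w\in\mathcal G$ with $\|w\|=\sigma$,*
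$$\|P_Yh(w)\|^2\le\Psi_h(\|P_{\mathcal G'}w\|^2)+o(1).$$

*Proof.* Given the past, $O$ is a Haar isometry from $V^\perp$ onto $(OV)^\perp$. So in a forward move, an orthonormal basis of the new directions is mapped to a uniform orthonormal frame in $(OV)^\perp$. We may generate this frame as the polar factor of $P_{(OV)^\perp}\widetilde\Gamma'$. Here $\widetilde\Gamma'$ consists of the required number of columns of a fresh $n\times d$ standard Gaussian matrix, and $d=o(n)$ is a deterministic bound for $\dim V$.

View $\widetilde\Gamma'$ as a map from Euclidean space to $(\mathbb R^n,\|\cdot\|)$. Its singular values are $1+o(1)$, and $P_{OV}\widetilde\Gamma'$ has norm $o(1)$. Hence the frame differs from $\widetilde\Gamma'$ by $o(1)$ in operator norm. Backward moves are symmetric.

Concatenating the fresh matrices, we obtain standard Gaussian matrices $\widetilde\Gamma$ and $\Gamma$ with $o(n)$ columns such that
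$$Or=\widetilde\Gamma\xi(r)+o(1)\quad(r\in\mathcal R),\qquad w=\Gamma\zeta(w)+o(1)\quad(w\in\mathcal G).$$
The coordinate maps $\xi$ and $\zeta$ are random linear isometries.

We use Gaussian concentration [22]: a $K$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $\varepsilon$ with probability at most $2e^{-\varepsilon^2/(2K^2)}$. For fixed bounded $\zeta,\zeta'$, the norms $\|h(\Gamma\zeta)\pm h'(\Gamma\zeta')\|$ are $O(n^{-1/2})$-Lipschitz in $\Gamma$. By polarization, the inner product in (b) is within $\varepsilon$ of its mean, except with probability exponentially small in $n$. An $\varepsilon$-net of coefficient pairs has $e^{o(n)}$ points, and $\Gamma$ has bounded norm with probability tending to one. So the estimate holds for all coefficients simultaneously, which proves (b).

The same argument, applied to $\widetilde\Gamma$ with the linear maps $p(M),q(M)$ and the constant map $q(M)b_0$, proves (a).

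For (c), split $\Gamma\zeta=\Gamma^-\zeta^-+\Gamma^+\zeta^+$ into earlier and later columns. Put $q=|\zeta^-|^2=\|P_{\mathcal G'}w\|^2$. Condition on the past, which fixes $Y$ and $\Gamma^-$. For fixed $\zeta$ and a unit vector $y\in Y$, the quantity $\langle y,h(\Gamma\zeta)\rangle$ is $O(n^{-1/2})$-Lipschitz in $\Gamma^+$ and has mean $\langle y,h_q(\Gamma^-\zeta^-)\rangle$. A net in $(y,\zeta)$ gives
$$\|P_Yh(w)\|\le\|h_q(P_{\mathcal G'}w)\|+o(1).$$
Now apply (b) on a finite grid of values of $q$. This suffices because $\|h_q(x)-h_{q'}(x)\|=O(|q-q'|^{1/2})$ uniformly in $x$. □

**Lemma 4.** *Run Algorithm 1 for $l+1$ rounds, possibly after a fixed number of other moves of dimension $o(n)$. For $j\le k\le l$, the vector $w^{(k)}$ is within $o(1)$ of $\mathcal G$, the vector $u^{(k)}$ is within $o(1)$ of $\mathcal R$, and*
$$\langle w^{(k)},w^{(j)}\rangle=q_j+o(1),\qquad\langle u^{(k)},u^{(j)}\rangle=\Psi(q_j)+o(1).\tag{8}$$

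*Proof.* All these vectors lie in $V=\mathcal R\oplus\mathcal G$. We use induction on $k$.

By (7), Lemma 3(a) and $\langle p_i,1\rangle_M=0$ for $i\ge1$, we have $\|P_{\mathcal R}w^{(k)}\|=o(1)$. The same lemma gives
$$\langle w^{(k)},w^{(j)}\rangle=\langle H_k,H_j\rangle_b+\sum_{i=1}^jc_i^2\langle u^{(k-i)},u^{(j-i)}\rangle+o(1)=q_j+o(1).$$

This is the covariance of a Brownian motion $(W_q)$ at times $q_j\le q_k$, and $f_q(W_q)$ is a martingale. Lemma 3(b) therefore gives the second relation in (8).

Finally, Lemma 3(b), integration by parts and (5) give, uniformly over unit vectors $g\in\mathcal G$,
$$\langle u^{(k)},g\rangle=\langle w^{(k)},g\rangle\,\sigma^{-1}\mathbb E\langle f(\sigma Z),Z\rangle+o(1)=o(1).\qquad\square$$

**Theorem 1.** *For every fixed $k\ge0$, Algorithm 1 satisfies $\|t^{(k)}-t^*\|^2\to\mathcal E_k$ in probability.*

*Proof.* Let $l\ge k$ and $\varepsilon_l=(\sigma^2-q_l)^{1/2}$. By Lemmas 3(a) and 4,
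$$\|F(A)u^{(l)}+H(A)b-w^{(l)}\|^2=\|H\|_b^2+\|F\|_M^2\Psi(q_l)-q_l+o(1)\le\varepsilon_l^2+o(1).\tag{9}$$
Since $f$ is Lipschitz, $\|u^{(l)}-f(w^{(l)})\|=O(\varepsilon_l)$. By (4), the point $J(w^{(l)})$ has residual $O(\varepsilon_l)+o(1)$ in (2). Strong monotonicity then yields
$$\|J(w^{(l)})-t^*\|+\|t^{(l)}-t^*\|\le O(\varepsilon_l)+o(1).\tag{10}$$
By Lemma 4, $\|t^{(l)}-t^{(k)}\|^2\to\chi^2[q_l-q_k+\Psi(q_l)-\Psi(q_k)]$. Letting $l\to\infty$ completes the proof. □

The next theorem is our main result.

**Theorem 2.** *For every fixed $k\ge0$ and $\varepsilon>0$, the output $t$ of any $k$-round method satisfies*
$$\mathbb P\big(\|t-t^*\|^2\ge\mathcal E_k-\varepsilon\big)\to1.$$

*Proof.* Run the method, and let $V_j,\mathcal R_j,\mathcal G_j$ be the spaces after its round $j$. Thus $\mathcal R_0=\{0\}$ and $V_0=\operatorname{span}\{b\}$. Then run Algorithm 1 for $l+1$ rounds, and let $\mathcal R,\mathcal G$ be the final spaces.

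Write $\approx$ and $\lesssim$ for relations that hold up to an additive error $\eta_l+o(1)$, where $\eta_l\to0$ is deterministic. Let $u=P_{\mathcal R}u^{(l)}$, and let $w$ be $P_{\mathcal G}w^{(l)}$ rescaled to norm $\sigma$. By (8)–(10),
$$w\approx F(A)u+H(A)b,\qquad u\approx f(w),\qquad t^*\approx J(w).\tag{11}$$
We bound $y_j=\|P_{\mathcal G_j}w\|^2$, which measures how much of $w$ has been revealed after $j$ rounds.

The queries of round $j+1$ are chosen at the end of round $j$, so $\mathcal R_{j+1}$ is determined at that time. Lemma 3(c) gives
$$\|P_{\mathcal R_{j+1}}u\|^2\lesssim\Psi(y_j),\qquad 0\le j<k.\tag{12}$$

Next, let $K_j$ be the space of vectors
$$p(A)b+\sum_{i=0}^jp_i(A)r_i,\qquad \deg p\le j,\quad r_0\in\mathcal R_j,\quad r_i\in\mathcal R_{j+1-i}\ \ (i\ge1).\tag{13}$$
The queries of round $j$ lie in $V_{j-1}+\mathcal R_j$. Both $K_{j-1}+\mathcal R_j$ and its image under $A$ lie in $K_j$. Hence $V_j\subset K_j$ by induction.

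By part 1 of $N_3$, we may take $p$ in a fixed complement of the null space of $\|\cdot\|_b$. We also omit terms with $p_i=0$. Lemma 3(a) then shows that (13) has squared norm
$$(1+o(1))\Big(\|p\|_b^2+\sum_i\|r_i\|^2\Big).$$
So unit vectors of $K_j$ have bounded coefficients. By (11) and Lemma 3(a), the inner product of such a vector with $w$ is $\approx\langle p,H\rangle_b+\sum_ic_i\langle r_i,u\rangle$. The same is true of its inner product with
$$z_j=H_j(A)b+\sum_{i=1}^jc_i\,p_i(A)P_{\mathcal R_{j+1-i}}u\in K_j.$$
Thus $P_{K_j}w\approx z_j$. Since $\mathcal G_j\subset K_j$, inequality (12) gives
$$y_j\lesssim\|z_j\|^2\approx\|H_j\|_b^2+\sum_{i=1}^jc_i^2\|P_{\mathcal R_{j+1-i}}u\|^2\lesssim\|H_j\|_b^2+\sum_{i=1}^jc_i^2\Psi(y_{j-i}).\tag{14}$$
As $\Psi$ is nondecreasing and Lipschitz, comparison with (6) yields $y_j\lesssim q_j$ for all $j\le k$.

The space $Y=\operatorname{span}\{t\}$ is determined after round $k$. By (11) and Lemma 3(b),(c),
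$$\|t-t^*\|^2\ge\|t^*\|^2-\|P_Yt^*\|^2\gtrsim\Psi_J(\sigma^2)-\Psi_J(y_k)\gtrsim\mathcal E_k.\tag{15}$$
Taking $l$ large proves the theorem. □

**Corollary 1.** *If $\theta>0$, then $\limsup_k\mathcal E_k^{1/k}=\max\{\rho_b,\rho_M\}<1$, where*
$$\rho_b=\limsup_k\|H-H_k\|_b^{2/k},\qquad\rho_M=\inf\Big\{\rho>0:\ \theta\sum_{i\ge1}c_i^2\rho^{-i}\le1\Big\}.$$

*Proof.* Both numbers are below one, by Lemma 2 and the geometric convergence of the Neumann series. Put $e_k=\sigma^2-q_k$, so that $\chi^2e_k\le\mathcal E_k\le\chi^2(1+\theta)e_k$. By (5) and (6),
$$e_k=\|H-H_k\|_b^2+\Psi(\sigma^2)\sum_{i>k}c_i^2+\sum_{i=1}^kc_i^2\big[\Psi(\sigma^2)-\Psi(q_{k-i})\big].$$
The bracket is at most $\theta e_{k-i}$. If $\max\{\rho_b,\rho_M\}<\rho<1$, then $\theta\sum c_i^2\rho^{-i}<1$. Multiplying by $\rho^{-k}$ and summing shows that the partial sums of $\sum e_k\rho^{-k}$ are bounded.

Conversely, suppose that this series converges. Then $\rho\ge\rho_b$. Given $\theta'<\theta$, we have $\Psi(\sigma^2)-\Psi(q_j)\ge\theta'e_j$ for all $j\ge j_0$. Hence $T=\sum_{j\ge j_0}e_j\rho^{-j}$ satisfies $T\ge\theta'T\sum c_i^2\rho^{-i}$. Moreover $T>0$, because $e_0>0$ and $e_j>0$ implies $e_{j+i}>0$ whenever $c_i\ne0$. Letting $\theta'\to\theta$ gives $\rho\ge\rho_M$. □

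## 4 | COMPARISON WITH SEQUENTIAL METHODS

Algorithm 1 uses $k+1$ products in round $k$, whereas the methods in [2, 3] evaluate one point at a time. Theorem 2 applies to such methods. The next result shows that it determines their optimal evaluation count up to a logarithmic factor. The dyadic schedule is modeled on online multiplication [23].

**Theorem 3.** *For every $k\ge1$, some sequential method uses at most $k(3+\log_2k)$ products and has limiting mean squared error at most $\mathcal E_k$.*

*Proof.* Let $s(j,i)$ be the largest multiple of $2^{\lfloor\log_2i\rfloor}$ that is smaller than $j$. Then $j-i\le s(j,i)<j$, and $s(j,i)$ is nondecreasing in $j$. At iteration $j$, replace the index $j-i$ by $s(j,i)$ in (6) and (7).

By induction, the new sequence $q'_j$ is nondecreasing and satisfies $q_j\le q'_j\le\sigma^2$. The proofs of Lemma 4 and Theorem 1 use only that the delayed index is smaller than $j$ and nondecreasing in $j$. So the limiting error at iteration $k$ is given by (6) with $q'_k$, and is at most $\mathcal E_k$.

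The vectors $b$ and $u^{(0)}$ need at most $k$ products each. For $1\le s<k$, the vector $u^{(s)}$ needs at most $\sum_{2^h\mid s}2^h$ products. The sum over $s$ is at most $k(1+\log_2k)$. □

If $b_0=0$ and $\Phi$ is constant, then (2) is a linear system. All the $u^{(j)}$ coincide, and one product per round is optimal for every spectrum. For $\theta>0$ the situation is very different.

**Theorem 4.** *Let $M$ be symmetric, $b_0=0$ and $\theta>0$. Suppose that the limiting spectral law $\nu$ of $M$ has infinite support, and write*
$$\lambda p_i=a_{i+1}p_{i+1}+\beta_ip_i+a_ip_{i-1},\qquad a_1,a_2,\ldots>0.$$
*The following are equivalent.*

*(i) For every $k$, some sequential $k$-round method has mean squared error tending to $\mathcal E_k$ in probability.*

*(ii) $\beta_2=\beta_3=\cdots$ and $a_3=a_4=\cdots$.*

*Under (ii), Algorithm 1 can be run with one product per round and a bounded number of stored vectors.*

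Here the right-hand side of the equation is included in $\Phi$.

*Proof.* For $i\ge1$, orthogonality gives
$$p_i(-\gamma)\int\frac{p_i\,d\nu}{\lambda+\gamma}=\int\frac{p_i^2\,d\nu}{\lambda+\gamma}>0,$$
so $c_i\ne0$. Since $(\lambda+\gamma)H$ is constant,
$$a_{i+1}c_{i+1}+(\beta_i+\gamma)c_i+a_ic_{i-1}=0,\qquad i\ge2.\tag{16}$$

*Assume (ii)*, with common values $\beta$ and $a$. For $i\ge3$, recurrence (16) has constant coefficients, and its characteristic roots have product one. Since $c_i\to0$, we get $c_{i+1}=\varrho c_i$ for $i\ge2$, where $\varrho$ is the root with $|\varrho|<1$. The case $i=2$ then gives $a_2c_1=ac_2/\varrho$.

Put $T_i=c_ip_i$, with $T_0=T_{-1}=0$. The polynomial
$$L_i=T_i-\frac\varrho a(\lambda-\beta)T_{i-1}+\varrho^2T_{i-2}$$
vanishes for $i\ge4$ and has degree at most one for $i\le3$. Setting vectors with negative index to zero, we can rewrite (7) as
$$w^{(k)}=\frac\varrho a(A-\beta I)w^{(k-1)}-\varrho^2w^{(k-2)}+\sum_{i=1}^3L_i(A)u^{(k-i)}.$$
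The right-hand side needs a single product with $A$. This proves (i) and the last claim.

*Assume (i)*, fix $k\ge5$, and use the notation of the proof of Theorem 2. By Lemma 2, $\Psi$ is strictly increasing. Also $\Psi(0)>0$, since otherwise $0$ would be a second fixed point of the contraction in that lemma. Hence $q_j-q_{j-1}\ge c_j^2\Psi(0)>0$.

Equality in (15) forces $y_k\approx q_k$. Since no $c_i$ with $i\ge1$ vanishes, (14) with $j=k$ then forces
$$y_j\approx q_j,\qquad\|P_{\mathcal R_{j+1}}u\|^2\approx\Psi(q_j)\qquad(0\le j<k).$$
Thus, for $j\le k$, the projections of $w$ onto the nested spaces $\mathcal G_j\subset K_j$ have approximately equal norms. It follows that $z_j\approx P_{\mathcal G_j}w\in V_k$. Define
$$r_j=(P_{\mathcal R_{j+1}}-P_{\mathcal R_j})u\quad(0\le j<k),\qquad g_j=z_j-z_{j-1}=\sum_{i=1}^jc_ip_i(A)r_{j-i}\quad(1\le j\le k).$$
The $r_j$ are orthogonal, lie in $V_k$, and have positive deterministic limiting norms.

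If $Q$ is the span of the $k$ queries, then $V_k+AV_k=Q+AQ+A^2Q$ has dimension at most $3k$. So the Gram matrix of the $4k$ vectors $r_j,g_j,Ar_j,Ag_j$ is arbitrarily close to matrices of rank at most $3k$.

By Lemma 3(a), this Gram matrix converges, as $n\to\infty$ and then $l\to\infty$, to that of the same expressions in $L^2(\nu)\otimes\mathbb R^k$. There $A$ is multiplication by $\lambda$, and the $r_j$ form an orthogonal basis of $\mathbb R^k$. The limiting vectors therefore span a space of dimension at most $3k$. This space contains the $3k$ vectors
$$r_0,\dots,r_{k-1},\qquad g_1,\dots,g_k,\qquad p_1r_1,\dots,p_1r_{k-1},\qquad\lambda g_k.$$
They are independent: only $\lambda g_k$ involves $p_{k+1}r_0$, and among the others only $g_j$ involves $p_jr_0$ for $j\ge1$. Hence $\lambda g_{k-1}$ is a combination of them, in which $\lambda g_k$ does not occur.

Compare the coefficients of $p_ir_j$ with $i\ge2$ and $i+j=k$, $k-1$, $k-2$. For some constants $\kappa_1,\kappa_2,\kappa_3$ we obtain
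$$a_ic_{i-1}=\kappa_1c_i\ \ (2\le i\le k),\qqu\ \beta_i=\kappa_2\ \ (2\le i<k),\qquad a_ic_i=\kappa_3c_{i-1}\ \ (3\le i<k).$$
Thus $a_i^2=\kappa_1\kappa_3$ for $3\le i<k$. As $k$ is arbitrary, (ii) follows. □

*Remark 4.* Shifted semicircle and Marchenko–Pastur laws satisfy (ii). The uniform law on an interval has $a_3\ne a_4$. For that law, under the hypotheses of Theorem 4, no sequential $k$-round method attains $\mathcal E_k$ for any $k\ge5$, whatever its CG parameter or memory.

## 5 | APPLICATION IN SIGNAL PROCESSING

In this section, $(M,b_0)$ satisfies its part of $N_1$–$N_3$ and $\lim\|b_0\|>0$.

### 5.1 | Complementarity equations

The papers [2, 3] reconstruct signals through equations of the form
$$\min\{z,Az-b\}=0.$$
This is (2) with $\Phi$ the normal cone of $\mathbb R^n_+$, so $J(w)=w_+/\alpha$. The first equation in (5) becomes $\alpha=\gamma$. Therefore $f(w)=|w|$ componentwise and $F=(\gamma-\lambda)/(\gamma+\lambda)$, as in modulus iterations [24]. The parameter $\gamma$ solves $\langle F,1\rangle_M=0$, and
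$$\sigma^2=\frac{\|H\|_b^2}{1-\|F\|_M^2},\qquad\Psi(q)=\frac2\pi\Big(\sqrt{\sigma^4-q^2}+q\arcsin\frac q{\sigma^2}\Big),\qquad\theta=1.$$
Thus (6) gives the optimal error explicitly for these randomly rotated, strongly monotone complementarity problems, whether symmetric or not.

### 5.2 | Sparse approximation and recovery

Let $B=B_0O$ with $B_0\in\mathbb R^{m\times n}$, and let $y=B\tilde t+\delta$. The data $B_0,\tilde t,\delta$ are deterministic. The entries of $\tilde t$ are uniformly bounded and have a limiting empirical law. With unnormalized norms and $\tau>0$, consider
$$\min_t\ \tfrac12|Bt-y|_2^2+\tfrac{\mu_0}2|t|_2^2+\tau|t|_1.\tag{17}$$
In the variable $x=t-\tilde t$, this is (2) with
$$M=B_0^TB_0+\mu_0I,\qquad b_0=B_0^T\delta,\qquad\Phi(x)=\tau\,\partial|\tilde t+x|_1+\mu_0\tilde t.$$
When $m<n$, assumption $N_1$ requires $\mu_0>0$.

The resolvent is a shifted soft threshold with slopes $0$ and $1/\alpha$. By (5), the second slope occurs with limiting probability $p_*=\alpha\chi\in(0,1)$. Hence $\theta=(1-p_*)/p_*$ and
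$$\rho_M=\inf\Big\{\rho>0:\ \sum_{i\ge1}c_i^2\rho^{-i}\le\frac{p_*}{1-p_*}\Big\}.$$

There are two cases.

- If $\tilde t=0$, then (17) is the sparse approximation of a given signal in a randomly rotated dictionary. Algorithm 1 is exactly optimal.
- If $\tilde t$ is an unknown signal, then forming $B^Ty=(A-\mu_0I)\tilde t+b$ costs one round in our model. Any method that uses $B^Ty$ and $k$ rounds of products with $B^TB$ has mean squared distance at least $\mathcal E_{k+1}-o(1)$ from the minimizer. Here we obtain only the lower bound, since Algorithm 1 would need $\tilde t$.

Finally, let $B_0$ have orthonormal rows and $m/n\to\kappa\in(0,1)$. Then $M$ has two eigenvalues and $b_0$ is an eigenvector. Formula (7) reduces to $w^{(k)}=H(1+\mu_0)b+c_1p_1(A)u^{(k-1)}$, which is sequential. The rate in Corollary 1 is
$$\theta c_1^2=\frac{1-p_*}{p_*}\cdot\frac{\kappa(1-\kappa)}{(\gamma+\mu_0+1-\kappa)^2}.$$

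## 6 | CONCLUSIONS

For strongly monotone problems with a randomly rotated linear part that satisfy $N_1$–$N_3$, recursion (6) gives the least limiting error after each fixed number of rounds. It combines the Krylov approximation errors of one shifted linear system with one scalar function of the nonlinearity. Algorithm 1 attains this error for all $k$ simultaneously. In the setting of Theorem 4, one product per round can do so only for the spectra characterized there, and a short recurrence then suffices.

The results concern the limit $n\to\infty$, and the algorithm uses the limiting statistics of the data. We have not treated merely monotone problems, including (17) with $\mu_0=0$ and $m<n$. It also remains open whether the logarithm in Theorem 3 can be removed.
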